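# A Short Proof of Complete Filtering for Each Side of the *Sum of Weights of Distinct Values* Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beldiceanu, Carlsson and Thiel showed that, for distinct variables and non-negative weights, each side of the *sum of weights of distinct values* constraint can be filtered completely and efficiently: the maximum allowed cost when the domains are intervals, and the minimum allowed cost for arbitrary domains. This article gives a short proof of both results, with the same time bounds. The first is a shortest path computation. For the second, which is the harder one, a single inequality certifies both the upper bound and every regret, and a monotonicity argument bounds the number of augmentations from any initial matching.

**Keywords:** Global Constraint, Cost-Filtering, Regret, Vertex-Weighted Matching.

## 1 Introduction

Cost-filtering asks for the best cost that remains attainable once a variable is fixed to a value. For the *sum of weights of distinct values* constraint, this question was answered in [1]. The purpose of this article is to reach the same guarantees with simpler algorithms and a simpler proof.

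An instance consists of a set $X$ of $n$ distinct variables, with finite non-empty domains $D(x)$ drawn from $m$ values. Each value $v$ has a weight $w(v)\ge 0$. An *assignment* $b$ chooses $b(x)\in D(x)$ for every $x$, and

$$\mathrm{cost}(b)=\sum_{v\in b(X)}w(v).$$

Let $L$ and $U$ be the least and greatest cost of an assignment. For $v\in D(x)$, let $L(x,v)$ and $U(x,v)$ be the same quantities under the condition $b(x)=v$. The *lower regret* is $L(x,v)-L$, and the *upper regret* is $U-U(x,v)$. A *matching* gives pairwise distinct values to some of the variables, each from its own domain. Its weight is the total weight of these values.

**Main Theorem** [1]. *Let $e=\sum_x|D(x)|$, and let $c\le n$ be the largest size of a matching that uses only values of positive weight.*

1. *If all domains are intervals, the lower regret depends only on the value, and $L$ and all lower regrets can be computed in time $O(n\log n+m)$. If moreover all weights are 1, time $O(n\log n)$ suffices, the regrets being reported by intervals.*
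2. *For arbitrary domains and any initial matching, $U$ and an assignment attaining it can be computed with $k\le c$ augmentations in time $O((k+1)e)$. If the initial matching has maximum weight, then $k=0$. All upper regrets can then be computed in time $O(e)$.*

Removing the pairs with $L(x,v)>K$ is, by definition, a complete filtering of $\mathrm{cost}\le K$. Removing those with $U(x,v)<K$ does the same for $\mathrm{cost}\ge K$. Completeness concerns each side separately: deciding $\mathrm{cost}=K$ contains Subset Sum, already for disjoint two-element intervals. The supplementary deduction rules of [1] are not treated here.

Sect. 2 proves part 1, and Sects. 3 and 4 prove part 2. Sect. 5 compares the proof with earlier work and credits its ingredients. Apart from sorting and searching, only one outside result is used: the strongly connected components of a digraph can be listed in topological order in linear time, by scanning outgoing arcs only [10].

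**Notations and Conventions**

- As in [1], arithmetic and access to the record of a value take constant time, and a domain can be scanned in time linear in its size. In part 1, intervals are given by their endpoints and the values are listed in increasing order.
- We write $u\leadsto v$ if there is a directed path, possibly empty, from $u$ to $v$.

## 2 Lower Bound and Lower Regret for Interval Domains

Number the values $1,\dots,m$ in increasing order. Sorting the endpoints of the domains and merging them with the list of values gives their numbers in time $O(n\log n+m)$. Add two sentinels $0$ and $m+1$ of weight zero.

For $u<v$, draw an arc $u\to v$ if no domain lies strictly between $u$ and $v$. The weight of a path is the total weight of its vertices. Let $f(v)$ be the least weight of a path from $0$ to $v$, and $g(v)$ the least weight of a path from $v$ to $m+1$.

**Proposition 1**
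*If all domains are intervals, then $L=f(m+1)$ and $L(x,v)=f(v)+g(v)-w(v)$.*

**Proof of Proposition 1**
Call a set of values a *cover* if it meets every domain. The values used by an assignment form a cover. Conversely, given a cover $S$, we can assign all variables inside $S$ at cost at most $w(S)$, and we can give $x$ any prescribed value of $S\cap D(x)$. So $L$ is the least weight of a cover, and $L(x,v)$ is the least weight of a cover containing $v$.

A set $S$ misses an interval exactly when that interval lies strictly between two consecutive elements of $S\cup\{0,m+1\}$. Hence the covers are precisely the sets of inner vertices of the paths from $0$ to $m+1$. Splitting a path at $v$ gives the second formula. □

**Running Time.** The graph is never built. The predecessors of $v$ form the window $[\lambda(v),v-1]$, where

$$\lambda(v)=\max\bigl(\{0\}\cup\{\min D(x):\max D(x)<v\}\bigr).$$

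The function $\lambda$ is non-decreasing, and one sweep tabulates it. We have $f(0)=0$ and

$$f(v)=w(v)+\min_{\lambda(v)\le u<v}f(u).$$

Keep a list of those positions of the window at which $f$ is smaller than at all later positions of the window. Its front gives the minimum. After computing $f(v)$, delete from the back all $u$ with $f(u)\ge f(v)$, append $v$, and delete from the front all $u<\lambda(v+1)$. Each position enters the list once, so this takes time $O(m)$. The computation of $g$ is symmetric.

**Unit Weights.** The successors of $u$ form the window $[u+1,\rho(u)]$, where

$$\rho(u)=\min\bigl(\{m+1\}\cup\{\max D(x):\min D(x)>u\}\bigr).$$

Since $\rho$ is non-decreasing, the vertices within $j$ arcs of $0$ form the interval $[0,\rho^j(0)]$. Likewise, those within $j$ arcs of $m+1$ form $[\lambda^j(m+1),m+1]$. So for unit weights, $L+1$ is the first $j$ with $\rho^j(0)=m+1$, and the values in minimum covers are those of the intervals

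$$[\lambda^{L+1-j}(m+1),\ \rho^j(0)],\qquad 1\le j\le L.$$

They have regret 0. Any other value has regret 1, since it can be added to a minimum cover. The iterates require only two sweeps over the sorted endpoints, with no renumbering, so the time is $O(n\log n)$. This proves part 1.

## 3 A Tight Upper Bound for Arbitrary Domains

### 3.1 A Certificate of Optimality

Add to each domain a new *private* value of weight zero. Replacing a private value by an original one never lowers the cost. So $U$ and the numbers $U(x,v)$ are unchanged, while $e$ at most doubles. Giving each unmatched variable its private value identifies the matchings with the injective assignments.

Let $a$ be an injective assignment. A value is *used* if it lies in $a(X)$, and *free* otherwise. The digraph $G_a$ has the values occurring in the domains as vertices, and an arc

$$a(x)\to v\qquad\text{for every }x\in X\text{ and }v\in D(x).$$

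Free values have no outgoing arcs. Every value reaches a free one: a used private value has an arc to an original value, and a used original value has an arc to the free private value of its variable.

To *shift* along a simple cycle, or along a simple path from a used value $s$ to a free value $t$, move the variable at the tail of each arc to its head. The result is again an injective assignment. A cycle preserves the set of used values, whereas a path replaces $s$ by $t$.

Call a function on the values *monotone* if it never increases along an arc of $G_a$.

**Proposition 2**
*Let $\pi$ be monotone, with $0\le\pi\le w$ everywhere and $\pi=w$ on the free values. Then, for every assignment $b$ and every variable $x$,*

$$\mathrm{cost}(a)-\mathrm{cost}(b)\ \ge\ \pi(a(x))-\pi(b(x))\ \ge\ 0.$$

**Proof of Proposition 2**
Write $w=(w-\pi)+\pi$. Both parts are non-negative, so

$$\mathrm{cost}(b)\le\sum_{\text{all }v}\bigl(w(v)-\pi(v)\bigr)+\sum_{y\in X}\pi(b(y)).$$

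Equality holds for $b=a$, since $a$ is injective and $w-\pi$ vanishes on the free values. Subtracting gives

$$\mathrm{cost}(a)-\mathrm{cost}(b)\ge\sum_{y\in X}\bigl(\pi(a(y))-\pi(b(y))\bigr).$$

Every term is non-negative, because $a(y)\to b(y)$ is an arc. □

### 3.2 Reaching the Bound from Any Matching

Give each value two labels:

$$\mathrm{lo}(v)=\max\{w(t): v\leadsto t,\ t\text{ free}\},\qquad \mathrm{hi}(v)=\min\{w(s): s\leadsto v\}.$$

Both are non-negative and monotone, and $\mathrm{lo}=w$ on the free values. Call a value $s$ *light* if $w(s)<\mathrm{lo}(s)$. A free value is never light.

**Algorithm.** While there is a light value, pick any such value $s$, and shift along a simple path from $s$ to a free value $t$ with $w(t)=\mathrm{lo}(s)$.

Each such step is an *augmentation*, and $t$ is its *target*. It strictly raises the cost, so none occurs if the initial matching has maximum weight.

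**Proposition 3**
*Whatever choices are made, the algorithm stops after at most $c$ augmentations, with an assignment of cost $U$.*

**Proof of Proposition 3**
We first show that no label $\mathrm{lo}(v)$ ever increases. Consider an augmentation from $s$ to $t$ that turns $a$ into $a'$, and let $\mathrm{lo}$ denote the old labels.

Since $\mathrm{lo}(s)=w(t)=\mathrm{lo}(t)$, the monotone function $\mathrm{lo}$ is constant on the path. Thus $\mathrm{lo}(a'(x))=\mathrm{lo}(a(x))$ for every $x$, and so $\mathrm{lo}$ is also monotone in $G_{a'}$. A value $r$ that is free for $a'$ either was free before or is $s$. In both cases $w(r)\le\mathrm{lo}(r)$. If $v$ reaches such an $r$ in $G_{a'}$, then

$$w(r)\le\mathrm{lo}(r)\le\mathrm{lo}(v).$$

Hence the new label of $v$ is at most the old one.

It follows that a value which is not light never becomes light. A target is not light when it is chosen, and only light values are ever released, so every target stays used to the end. The targets are therefore distinct values of the final matching. They have positive weight, so there are at most $c$ of them.

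When the algorithm stops, $\mathrm{lo}\le w$. Proposition 2 with $\pi=\mathrm{lo}$ shows that the cost is $U$. □

**Running Time.** The graph $G_a$ has size $O(e)$, and the arcs leaving $a(x)$ are read directly from $D(x)$. Both labels are constant on each strongly connected component. For each component, initialize $\mathrm{lo}$ to its largest free weight (zero if there is none) and $\mathrm{hi}$ to its smallest weight.

A pass in reverse topological order raises $\mathrm{lo}$ at the tail of each arc to at least its value at the head. A pass in topological order lowers $\mathrm{hi}$ at the head of each arc to at most its value at the tail. This computes both labels in time $O(e)$. One graph search from $s$ then finds the path for the next augmentation. The total time is $O((k+1)e)$.

## 4 Computing the Upper Regret

Let $a$ be the final assignment, so that $\mathrm{cost}(a)=U$ and no value is light. Whenever $s\leadsto z$, we have $\mathrm{lo}(z)\le\mathrm{lo}(s)\le w(s)$. Therefore

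$$0\le\mathrm{lo}\le\mathrm{hi}\le w.\tag{1}$$

**Proposition 4**
*Let $v\in D(x)$ and $u=a(x)$. Then*

$$U-U(x,v)=\begin{cases}0&\text{if }v\leadsto u,\\ \mathrm{hi}(u)-\mathrm{lo}(v)&\text{otherwise.}\end{cases}$$

**Proof of Proposition 4**
If $v\leadsto u$, the arc $u\to v$ lies on a simple cycle, which is a loop if $v=u$. Shifting along it puts $x$ on $v$ and preserves the cost.

Otherwise, take a simple path to $u$ from a value of weight $\mathrm{hi}(u)$, and a simple path from $v$ to a free value of weight $\mathrm{lo}(v)$. They are disjoint, since a common vertex would give $v\leadsto u$. Join them by the arc $u\to v$ and shift. This puts $x$ on $v$ and loses exactly $\mathrm{hi}(u)-\mathrm{lo}(v)$.

To see that no assignment loses less, let $R$ be the set of values reachable from $v$, and put

$$\pi=\mathrm{lo}\ \text{ on }R,\qquad \pi=\mathrm{hi}\ \text{ outside }R.$$

No arc leaves $R$, and an arc $z\to z'$ entering $R$ satisfies $\mathrm{hi}(z)\ge\mathrm{hi}(z')\ge\mathrm{lo}(z')$. Since both labels are monotone, so is $\pi$. By (1) we have $0\le\mathrm{lo}\le\pi\le w$, which also gives $\pi=w$ on the free values. Proposition 2 now shows that every assignment with $b(x)=v$ loses at least $\pi(u)-\pi(v)=\mathrm{hi}(u)-\mathrm{lo}(v)$. □

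Since $u\to v$ is an arc, $v\leadsto u$ holds exactly when $u$ and $v$ lie in the same component. The components and labels are already known, so each regret takes constant time. This completes the proof of the Main Theorem.

**Example.** Let the values $1,2,3,4$ have weights $2,7,5,6$, and let $x,y,z$ have domains $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. For the assignment $(1,2,3)$, the light values are 1 and 3. Picking 1 leads to $(2,3,4)$ at once, while picking 3 leads there through $(1,2,4)$. So $U=18$. In the final graph, 3 does not reach 4, and the regret of $z=3$ is $\mathrm{hi}(4)-\mathrm{lo}(3)=6-2=4$. It is certified by $\pi=(2,2,2,6)$, with $\pi=0$ on the private values.

## 5 Positioning of the Proof

**The Original Proof.** The theorem, the sliding window, the rule of augmenting to a heaviest reachable free value, the two labels and the regret formula all come from [1]. Its Alg. 4 corresponds to picking private values first, and then the other values by increasing weight. So $k$ counts the same kind of step as it does there.

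On the upper side, [1] decomposes symmetric differences of matchings and classifies alternating paths by their endpoints. It then runs two inductions over matchings with prescribed vertices (Propositions 6 and 7), proves two search invariants (Propositions 5 and 8), and maintains a sorted list of matched values. None of this is needed here. In particular, Proposition 3 above shows that the order of the augmentations does not matter, which removes both the phases and the sorting. On the lower side, one path model replaces the stairs, the ascending series and the separate analysis of unit weights.

**Other Routes.** The matchable sets of values form a matroid [5], so the greedy algorithm finds $U$ from scratch. Dobrian et al. [4, Theorem 2] give a short optimality criterion for vertex-weighted matchings, again through symmetric differences. Neither result by itself gives the regrets or the bound from an arbitrary start.

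Régin [8] obtains regrets for flow constraints from shortest paths in a residual graph. This can be specialized to yield the formula of Proposition 4, but it rests on the theory of minimum cost flows, and the bound of Proposition 3 still has to be proved. Related later treatments are [11] and [3], which I have not compared with the present proof in detail.

**Borrowed Ideas.** Dummy values are a standard device. So is the path formulation of interval covering (compare [12]), and no novelty is claimed for it. Proposition 2 is the weak duality underlying the Hungarian method [7], and the final labels are extreme prices in the spirit of Shapley and Shubik [9]. Bounding augmentations through labels that move in only one direction follows Edmonds and Karp [6].

Claus et al. [2, Property 3] show by linear programming duality that, for an ideal formulation, each regret is certified by some optimal dual solution. What the present proof adds is an explicit certificate, obtained by gluing $\mathrm{lo}$ to $\mathrm{hi}$ along a reachable set, together with the order-free argument of Proposition 3.

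## 6 Conclusion

For interval domains, the lower side of the constraint is a shortest path problem. For arbitrary domains, the upper side follows from three facts about two reachability labels. The label $\mathrm{lo}$ never increases, which bounds the work. It ends at or below the weights, which proves optimality. Glued to $\mathrm{hi}$, it certifies every regret.
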